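# Optimal random sampling for algebraic network reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic method of Harrington, Stillman and Veliz-Cuba eventually recovers the signed wiring diagram of a monotone function from random data. We determine how many independent samples it needs under the best sampling distribution with atomless marginals. Consider functions of $n$ variables with $k$ regulators, whose slopes in the regulators are bounded above and away from zero near the center of the cube. The minimax sample size that makes the true diagram the unique minimal one, with probability tending to 1, is
$$(1+o(1))\sqrt{k\,2^n\ln(k2^{n-k})}.$$
Sufficiently small noise does not change this value. For networks of such functions with unrestricted in-degree there is a sharp threshold at $\frac12\sqrt{\ln 2}\,n2^{n/2}$, whereas uniform sampling can require $\Omega(\sqrt{n!})$ points. The main tool is a coupon collector inequality for arbitrary colorings of pairs of independent, identically distributed points.

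## 1. Introduction

Gene regulation and stage-structured populations are often described by iterating a map $f=(f_1,\dots,f_n):[0,1]^n\to[0,1]^n$. When each $f_i$ is increasing or decreasing in each variable, the dependencies form a signed directed graph, called the wiring diagram. Network reconstruction asks for this graph given finitely many values of $f$.

Over finite state spaces, the minimal diagrams that fit the data can be read from the minimal primes of an ideal [11, 13]. Inputs that force uniqueness are studied in [3, 14], and the amount of random data needed by a related algorithm is studied in [12]. Harrington, Stillman and Veliz-Cuba [8] extended the method to continuous states. They proved that, almost surely, the true diagram eventually becomes the only minimal one, even under small noise. They also noted that uniform sampling can be replaced by any distribution that charges every open set. Their theorems give no sample size, and they close by asking how measurements should be chosen.

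We answer this question asymptotically for independent sampling. For $1\le k\le n$, put
$$K_k=k2^{n-k},\qquad N_k=\sqrt{k\,2^n\ln K_k}.$$
For every distribution with atomless marginals, we find an affine function of $k$ of the variables that $N$ samples identify with probability at most $(N/N_k)^2+o(1)$. Conversely, for each small $\rho>0$ we construct one distribution under which $(1+\rho)N_k$ samples suffice for any function obeying given bounds on its slopes and its number of regulators. The construction tolerates noise below a level that depends only on $\rho$ and these bounds.

The factor $2^{n/2}$ is a birthday bound, of the kind familiar from one-sided monotonicity testing [2]. The difficulty is to show that no distribution can reduce the logarithm, even by a constant factor. Our coupons are *pairs* of points, so the classical theory [4] does not apply. Sharp thresholds of this kind are known for particular colorings under uniform sampling, such as sums of integers and products in groups [7, 15]. We prove a bound for all colorings and all distributions, in the spirit of Feige's universal lower bound on cover times [5]. To our knowledge, this bound and the sample sizes above are new.

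Our lower bounds concern ruling out every competing minimal diagram. They do not apply to estimators that assume a known sparsity level, which can use far fewer samples [6].

Section 2 translates reconstruction into a coloring problem, and Section 3 proves the coupon collector inequality. Section 4 gives the lower bounds, Section 5 gives the matching construction, and Section 6 concludes.

## 2. Preliminaries

We follow the terminology of [8]. A continuous function $h:[0,1]^n\to[0,1]$ is *monotone* if it is nondecreasing or nonincreasing in each variable. The variables on which it depends are its *regulators*.

A *local wiring diagram* $w$ is a set of pairs $(x_i,s)$, $s=\pm1$, with no variable repeated. Its ideal is
$$\mathcal I_w=\langle x_i-s:(x_i,s)\in w\rangle\subseteq\mathbb R[x_1,\dots,x_n].$$
The diagram $\mathrm w(h)$ lists the regulators of $h$ with their directions.

The points $p^1,\dots,p^N$ are drawn independently from a distribution $\mu$ on $[0,1]^n$. The data $D$ consist of $\tilde p^a=p^a+\xi^a$ and $\tilde y^a=h(p^a)+\eta^a$, where $|\xi^a_i|\le\epsilon_{in}$ and $|\eta^a|\le\epsilon_{out}$. Either bound may be zero, and the errors may depend on the whole sample.

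**Definition 2.1** ([8, Definitions 4.4 and 4.5]). The ideal $\mathcal I_{\epsilon,D}$ has one generator $\phi_1\cdots\phi_n$ for each $(a,b)$ with $\tilde y^b-\tilde y^a>2\epsilon_{out}$. Writing $d_i=\tilde p^b_i-\tilde p^a_i$, its factors are
$$\phi_i=\begin{cases}x_i^2-1&\text{if }|d_i|<2\epsilon_{in},\\ 1&\text{if }d_i=\epsilon_{in}=0,\\ x_i-\operatorname{sgn}d_i&\text{otherwise.}\end{cases}$$

We say that $D$ *identifies* $h$ if $\mathrm w(h)$ is the only minimal element of $\{w:\mathcal I_{\epsilon,D}\subseteq\mathcal I_w\}$. This is the conclusion of [8, Theorems 3.6, 4.2 and 4.7].

For the lower bounds we assume that the data cannot certify an exact tie between two coordinates:

**(T)** Either the one-dimensional marginals of $\mu$ have no atoms, or $|\xi^a_i|<\epsilon_{in}$ for all $a$ and $i$.

Every distribution with a density satisfies (T). Under the second alternative, $\mu$ is arbitrary.

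**Definition 2.2.** A pair $\{p,p'\}$ with $h(p)<h(p')$ has *color* $\sigma\in\{\pm1\}^n$ if $\operatorname{sgn}(p'-p)=\sigma$. Let $j(\sigma)$ be the number of $i$ with $(x_i,\sigma_i)\in\mathrm w(h)$. We call $\sigma$ *admissible* if $j(\sigma)\ge1$ and *critical* if $j(\sigma)=1$.

A function with $k$ regulators has $2^n-2^{n-k}$ admissible colors, of which $K_k$ are critical. Note that $n\le K_k\le2^{n-1}$ and $N_k\le n2^{n/2}$.

**Example 2.3.** Let $h=(x_1+x_2)/2$ on $[0,1]^3$. The points $(.1,.6,.5)$ and $(.9,.4,.2)$ form a pair of color $(1,-1,-1)$. This color is critical: the rise in $x_1$ has to outweigh the fall in $x_2$.

**Lemma 2.4.**

(a) *Assume (T). Almost surely, if $D$ identifies $h$, then every admissible color occurs among the pairs $\{p^a,p^b\}$.*

(b) *If $\prod_i(x_i-\sigma_i)$ is a generator for every admissible $\sigma$, then $\mathcal I_{\epsilon,D}=\mathcal I_{\mathrm w(h)}$, and so $D$ identifies $h$.*

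*Proof.* If $(a,b)$ gives a generator, then $h(p^a)<h(p^b)$. If moreover $\operatorname{sgn}(p^b_i-p^a_i)=s\neq0$, then $x_i-s$ divides $\phi_i$.

(a) Suppose that an admissible color $\sigma$ is missing. For each generator there is then an $i$ with $\operatorname{sgn}(p^b_i-p^a_i)\in\{-\sigma_i,0\}$. By (T), the value 0 either has probability zero or gives $\phi_i=x_i^2-1$. So $x_i+\sigma_i$ divides the generator. Hence $\mathcal I_{\epsilon,D}\subseteq\mathcal I_w$ for $w=\{(x_i,-\sigma_i):1\le i\le n\}$, and this diagram does not contain $\mathrm w(h)$.

(b) We argue as in [8, Theorem 3.6]. Let $(x_i,s)\in\mathrm w(h)$. Every $\sigma$ with $\sigma_i=s$ is admissible, and 1 is a linear combination of the products $\prod_{l\ne i}(x_l-\sigma_l)$. Thus $x_i-s\in\mathcal I_{\epsilon,D}$. Conversely, $h(p^a)<h(p^b)$ forces $\operatorname{sgn}(p^b_i-p^a_i)=s$ for some $(x_i,s)\in\mathrm w(h)$. So every generator lies in $\mathcal I_{\mathrm w(h)}$. ∎

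**Remark 2.5.** For exact data, the diagram $w$ in (a) contains the diagram of a continuous monotone function that fits the data [8, Theorem 2.11 and Proposition 3.4]. A missing color therefore means that some true signed edge is not implied by the data. No other encoding of the data can remove this obstruction.

## 3. Coupon collecting with pairs

Let $X_1,\dots,X_N$ be independent and identically distributed in a measurable space $\Omega$. Let $\chi:\Omega^2\to\{0,1,\dots,K\}$ be symmetric and measurable, where 0 means "uncolored". The expected number of colored pairs is
$$\Lambda=\binom N2\Pr\big(\chi(X_1,X_2)\ne0\big).$$
Let $\mathcal A$ be the event that each color $1,\dots,K$ equals $\chi(X_a,X_b)$ for some $a<b$. Markov's inequality gives $\Pr(\mathcal A)\le\Lambda/K$. In this section we gain a factor $\ln K$.

We begin with finite graphs. Throughout, $\omega$ is a random set containing each vertex independently with probability $q$, and $\omega_v$ is the indicator of $v\in\omega$. A vertex set is *stable* if it contains no edge. Harris's inequality [9] states that $\Pr(E\cap E')\ge\Pr(E)\Pr(E')$ for decreasing events $E,E'$ about $\omega$.

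**Lemma 3.1.** *Let $R$ be a stable set of a finite graph $G$, and condition on $\omega\cap R$. Let $B$ be the set of neighbors of $\omega\cap R$. Suppose that $G'=G-R$ has $m'$ edges and degrees $d(x)$, and put*
$$g=\mathbf 1\{\omega\text{ is stable}\}/\Pr(\omega\text{ is stable}).$$

(a) *We have $g\le\exp\big((q|B|+q^2m')/(1-q)\big)$.*

(b) *For every stable set $S$ of $G'$,*
$$\mathbb E\big[\mathbb E(g\mid\omega\cap S)^2\big]\le\exp\left(\frac{q|B\cap S|+\sum_{x\in S}\min\{q,\;q^2d(x)/2\}}{(1-q)^2}\right).$$

*Proof.* By Harris's inequality, $\omega$ is stable with probability at least $(1-q)^{|B|}(1-q^2)^{m'}$. This gives (a).

For (b), write $F(U)=\mathbb E(g\mid\omega\cap S=U)$. Put $\beta_x=0$ for $x\in B$, and $\beta_x=(1-q)^{d(x)}$ otherwise. For $x\in S\setminus U$ we have
$$\beta_xF(U)\le F(U\cup\{x\})\le F(U).$$
Indeed, adding $x\notin B$ imposes the further condition that $\omega$ avoid the neighbors of $x$ in $G'$. These lie outside $S$, so Harris's inequality applies.

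Reveal the vertices of $S$ one at a time, and follow the conditional expectation of $g$, which starts at 1. The displayed inequalities survive averaging over the unrevealed vertices. So when $x$ is revealed, the two possible new values have the form $y$ and $zy$ with $\beta_x\le z\le1$, and they have probabilities $1-q$ and $q$. The conditional second moment is the square of the previous value times
$$\frac{1-q+qz^2}{(1-q+qz)^2}=1+\frac{q(1-q)(1-z)^2}{(1-q+qz)^2}\le\exp\left(\frac{q(1-\beta_x)^2}{1-q}\right).$$
We always have $(1-\beta_x)^2\le1$. For $x\notin B$, the Cauchy–Schwarz inequality also gives
$$(1-\beta_x)^2=q^2\Big(\sum_{0\le i<d(x)}(1-q)^i\Big)^2\le\frac{q\,d(x)}{2-q}\le\frac{q\,d(x)}{2(1-q)}.$$
Multiplying over $x\in S$ proves (b). ∎

The next proof uses the second moment method with conditioning and truncation; see [1] for the general technique. Vertices shared by many colors create large correlations. We reduce these by conditioning on a random subset of the vertices, favoring those that are widely shared. The factor $1/2$ in Lemma 3.1(b) pays for this conditioning.

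**Proposition 3.2.** *Fix $0<q<1/20$. Let $G_1,\dots,G_K$ be edge-disjoint graphs on a finite set $V$, with $m$ edges in total, and put $\theta=q^2m/(K\ln K)$. As $K\to\infty$,*
$$\Pr(\omega\text{ contains an edge of every }G_c)\le\theta+8q+o(1).$$
*If $\theta\le1-7q$ and $|V|\le K^{1-q}$, this probability is $o(1)$. The error terms depend only on $K$ and $q$.*

*Proof.* We may assume $\theta\le1-7q$. Put $\ell=\ln K$, $t=\ell/q^2$ and $\lambda_c=q^2|E(G_c)|$. Let $V_c$ be the set of non-isolated vertices of $G_c$.

*Step 1: levels.* By Markov's inequality, at least $qK$ colors satisfy
$$\lambda_c\le(\theta+q)\ell\le(1-6q)\ell.\tag{3.1}$$
Keep only these colors, so that $|V_c|\le2t$. If a vertex $v$ lies in $n_v\ge1$ of their sets $V_c$, define its *level* $\alpha_v\in[0,1]$ by $n_v=K^{1-\alpha_v}$.

Since $\sum_vn_v\le2tK$, at most $4t^2K^{1-q^2}=o(K)$ pairs of vertices have $n_un_v\ge K^{1+q^2}$. Each pair is an edge of at most one color. Discard these colors too, without changing the levels. For large $K$ we are left with a set $\mathcal C$ of at least $qK/2$ colors, all of whose edges satisfy
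$$\alpha_v+\alpha_u>1-q^2.\tag{3.2}$$
From now on we write each edge as $vu$ with $\alpha_v\le\alpha_u$. In particular $\alpha_u>(1-q^2)/2$.

*Step 2: the most widely shared vertices.* Let $H=\{v:\alpha_v\le q\}$. Let $\lambda_c^H$ be the expected number of edges of $G_c$ inside $\omega$, given $\omega\cap H$. Call $c\in\mathcal C$ *open* if $\lambda^H_c\le(1-6q)\ell$.

We have $\mathbb E\lambda_c^H=\lambda_c$. Two applications of Markov's inequality show that fewer than $q|\mathcal C|$ colors are open with probability at most
$$\min\left\{1,\frac{\theta+q}{(1-6q)(1-q)}\right\}\le\theta+8q.$$
If $|V|\le K^{1-q}$, edge-disjointness gives $n_v<K^{1-q}$ for every $v$. In that case $H$ is empty and all of $\mathcal C$ is open.

It therefore suffices to fix a value of $\omega\cap H$ with at least $q^2K/2$ open colors, and to show that $\omega$ is stable in some $G_c$ with probability $1-o(1)$. All expectations below are conditional on this value, and all colors below are open.

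*Step 3: further conditioning.* Call $v\in V_c\setminus H$ *large* for $c$ if its degree in $G_c$ exceeds $\sqrt\ell$. There are $O(\sqrt\ell)$ such vertices.

Independently of $\omega$ and of the other colors, choose a set $R_c\subseteq V_c$ as follows. It contains $V_c\cap H$ and no large vertex. It contains each other $v\in V_c$ independently with probability
$$\pi_v=\max\{0,\;1-2\alpha_v-q^2\}.$$
The endpoint $u$ of an edge $vu$ is never chosen, so $R_c$ is stable in $G_c$.

Let $\Gamma$ be the finite set of integer multiples of $q^2$ in $[q,1-2q]$. For $\alpha\in\Gamma$, and with sums over edges of $G_c$, define
$$T_c=\sum_{vu}\Big(q\,\omega_v\mathbf 1_{v\in R_c}+q^2\mathbf 1_{v\notin R_c}\Big),$$
$$Y_c(\alpha)=\sum_{vu:\ \alpha_u\le\alpha}\Big(q\,\omega_v\mathbf 1_{v\in R_c}+\frac{q^2}2\mathbf 1_{v\notin R_c}\Big)+\sum_{\substack{vu:\ \alpha_v\le\alpha<\alpha_u\\ v\text{ not large}}}\frac{q^2}2\mathbf 1_{v\notin R_c}.$$
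Then $\mathbb ET_c=\lambda_c^H\le(1-6q)\ell$.

In the first sum defining $Y_c(\alpha)$, inequality (3.2) and $\alpha\le1-2q$ imply $v\notin H$. So, by (3.2) again, each of its terms has mean at most
$$q^2\,\frac{1+\pi_v}2=q^2\max\Big\{\frac12,\;1-\alpha_v-\frac{q^2}2\Big\}\le q^2\Big(\alpha_u+\frac{q^2}2\Big).$$
Each term of the second sum has mean at most $q^2(1-\pi_v)/2\le q^2(\alpha_v+q^2/2)$. Using (3.1) and $\alpha\ge q$, we obtain
$$\mathbb EY_c(\alpha)\le(\alpha+q^2/2)\lambda_c\le(1-5q-6q^2)\,\alpha\ell.$$

Call $c$ *good* if $T_c\le(1-5q)\ell$ and $Y_c(\alpha)\le(1-5q)\alpha\ell$ for all $\alpha\in\Gamma$. Grouping the terms by $v$ writes each of these variables as a sum of independent nonnegative summands. A summand is constant if $v$ is large or lies in $H$, and otherwise it is at most $\sqrt\ell$. Each variance is therefore at most $\ell^{3/2}$. By Chebyshev's inequality, $c$ is good with probability $1-o(1)$, uniformly in $c$.

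*Step 4: weights.* Goodness depends only on $R_c$ and $\omega\cap R_c$. Hence
$$g_c=\frac{\mathbf 1\{c\text{ is good}\}\;\mathbf 1\{\omega\text{ is stable in }G_c\}}{\Pr(\omega\text{ is stable in }G_c\mid R_c,\ \omega\cap R_c)}$$
has mean $\Pr(c\text{ is good})=1-o(1)$. Lemma 3.1(a) and the bound on $T_c$ give
$$g_c\le K^{(1-5q)/(1-q)}\le K^{1-4q}.\tag{3.3}$$

Suppose that $S\subseteq V_c\setminus H$ is stable in $G_c$ and that all its levels are at most $\alpha\in\Gamma$. We claim that
$$\mathbb E\big[\mathbb E(g_c\mid\omega\cap S)^2\big]\le K^{(1-3q)\alpha+o(1)}.\tag{3.4}$$
By Jensen's inequality, the left side can only increase if the inner expectation is also conditioned on $R_c$ and $\omega\cap R_c$. When $c$ is good, apply Lemma 3.1(b) to $S\setminus R_c$. We bound the numerator of its exponent as follows.

- A vertex $x\in B\cap S$ lies on an edge $vx$ with $v\in\omega\cap R_c$. This edge contributes $q$ to $Y_c(\alpha)$.
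- If $x\in S\setminus R_c$ is not large, every edge of $G_c-R_c$ at $x$ contributes $q^2/2$ to $Y_c(\alpha)$.
- For each large vertex, the minimum in Lemma 3.1(b) is at most $q$.

No edge is counted twice, because $S$ is stable. So the numerator is at most $Y_c(\alpha)+O(\sqrt\ell)$. Since $(1-5q)/(1-q)^2\le1-3q$, this proves (3.4).

*Step 5: the variance.* Put $Z=\sum_cg_c$, so that $\mathbb EZ\ge(1-o(1))q^2K/2$. For an ordered pair $(c,c')$, let $S=(V_c\cap V_{c'})\setminus H$. If $c\ne c'$, then $g_c$ and $g_{c'}$ are independent given $\omega\cap S$. In particular, their covariance is zero when $S$ is empty. We divide the other pairs into two classes.

In the first class, $c=c'$, or $S$ contains an edge of $G_c$ or $G_{c'}$, or $S$ contains a vertex of level above $1-3q$. By edge-disjointness and the definition of levels, there are at most
$$K+4t^2K+2tK^{1+3q}$$
such pairs. By (3.3), their covariances sum to at most $K^{2-q+o(1)}$.

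In the second class, $S$ is stable in both graphs and its highest level lies in $(q,1-3q]$. Round this level up to $\alpha\in\Gamma$. At most $2tK^{2-\alpha+q^2}$ pairs give the same $\alpha$. For each of them, conditional independence, the Cauchy–Schwarz inequality and (3.4) give
$$\mathbb E(g_cg_{c'})\le K^{(1-3q)\alpha+o(1)}.$$
Since $\alpha\ge q$ and $|\Gamma|$ is bounded, this class contributes at most $K^{2-2q^2+o(1)}$.

Thus $\operatorname{Var}Z=o(K^2)$, and $Z>0$ with probability $1-o(1)$. When $Z>0$, the set $\omega$ is stable in some $G_c$. ∎

We now return to the sample $X_1,\dots,X_N$.

**Theorem 3.3.** *As $K\to\infty$, uniformly in $N$, in $\chi$ and in the distribution,*
$$\Pr(\mathcal A)\le\frac{\Lambda}{K\ln K}+o(1).$$
*If $\Lambda\le(1-\rho)K\ln K$ and $N\le K^{1-\rho}$ for a fixed $\rho\in(0,1)$, then $\Pr(\mathcal A)=o(1)$.*

*Proof.* We may assume that $\Lambda\le K\ln K$ and $\binom N2\ge K$, so $N\to\infty$. Fix $0<q<1/20$ and draw $M=\lceil(1+q)N/q\rceil$ independent points. Let $G_c$ consist of the pairs of indices of color $c$, and define $m$ and $\theta$ as in Proposition 3.2.

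Choose $\omega\subseteq\{1,\dots,M\}$ independently of the points. With probability $1-o(1)$ it has at least $N$ elements, and then its first $N$ elements index a copy of the original sample. Applying Proposition 3.2 conditionally on the $M$ points gives
$$\Pr(\mathcal A)\le\mathbb E\theta+8q+o(1).$$
For large $N$ we have $q^2\binom M2\le(1+3q)\binom N2$, so $\mathbb E\theta\le(1+3q)\Lambda/(K\ln K)$. Since $q$ can be arbitrarily small, the first statement follows.

For the second, take $q=\rho/20$. Then $M\le K^{1-q}$ for large $K$. Disjoint pairs are colored independently, so $\operatorname{Var}m\le2M\,\mathbb Em=o(K^2)$. Hence, with probability $1-o(1)$,
$$\theta\le(1+3q)(1-20q)+q\le1-7q.$$
The second statement of Proposition 3.2 now applies. ∎

**Remark 3.4.** The second statement needs some bound on $N$. Let $N=\lceil3K\ln K\rceil$. Take disjoint sets $A,B_1,\dots,B_K$, where $A$ has probability $1/(4N)$ and each $B_c$ has probability $2\ln K/N$. Give color $c$ to the pairs joining $A$ to $B_c$. Then $\Lambda\le\frac12K\ln K$, but $\Pr(\mathcal A)\to1-e^{-1/4}$.

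## 4. Lower bounds for network reconstruction

For $s\in\{\pm1\}^k$, consider the monotone affine function
$$h_s(x)=\frac12+\frac1k\sum_{i=1}^ks_i\Big(x_i-\frac12\Big).$$

**Theorem 4.1.** *Fix $0<\rho<1/2$ and assume (T). The following hold as $n\to\infty$, with error terms depending only on $n$ and $\rho$.*

(a) *For every $\mu$ and every $1\le k\le n$, there is an $s$ such that, for all $N$,*
$$\Pr(D\text{ identifies }h_s)\le(N/N_k)^2+o(1).$$

(b) *If also $k\le(\frac12-\rho)n$ and $N\le(1-\rho)N_k$, this probability is $o(1)$.*

(c) *For every nonconstant monotone $h$ and every $\mu$, even one chosen with knowledge of $h$, a sample of size $N\le(1-\rho)N_1$ identifies $h$ with probability $o(1)$.*

*Proof.* Suppose that a pair with difference $d$ has a critical color for $h_s$. Then one regulator outweighs all the others. That is, for some $i\le k$,
$$|d_i|>\sum_{l\le k,\ l\ne i}|d_l|.$$
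At most one $i$ can satisfy this inequality. Once we specify which point has the larger value of $h_s$, criticality determines every entry of $s$. So each pair has a critical color for at most two of the $2^k$ functions $h_s$.

By averaging, there is an $s$ for which a random pair has a critical color with probability at most $2^{1-k}$. Apply Theorem 3.3 to its $K_k$ critical colors, leaving all other pairs uncolored. Then
$$\frac{\Lambda}{K_k\ln K_k}\le\frac{2^{-k}N^2}{k2^{n-k}\ln K_k}=\Big(\frac N{N_k}\Big)^2,$$
and (a) follows from Lemma 2.4(a).

In (b), we have $K_k\ge2^{(1/2+\rho)n}$ and $(\frac12+\rho)(1-\rho)>\frac12$. Thus $N\le n2^{n/2}\le K_k^{1-\rho}$ for large $n$, and the second statement of Theorem 3.3 applies.

For (c), use any $K=2^{n-1}$ admissible colors of $h$. Then $\Lambda\le N^2/2\le(1-\rho)K\ln K$, and again $N\le K^{1-\rho}$ for large $n$. ∎

## 5. Selection of the sampling distribution

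An upper bound requires some control of $h$, since a regulator might act only on a set that is almost never sampled.

**Definition 5.1.** Let $C\ge2$ and $Q=[\frac12-\frac1C,\frac12+\frac1C]^n$. A monotone function $h$ is *$C$-regular* if it has at most $C$ regulators and
$$C^{-1}|x_i-x_i'|\le|h(x)-h(x')|\le C|x_i-x'_i|$$
whenever $x,x'\in Q$ differ only in a regulator $x_i$.

The functions $h_s$ are $C$-regular whenever $C\ge k$. So is any continuously differentiable monotone function whose partial derivatives in its regulators are nonzero at the center, once $C$ is large enough. This covers all five functions in [8, Section 3.1]. Adding variables that are not regulators does not affect $C$.

We use Janson's form of Suen's inequality [10]. Let $J_e$ be finitely many indicators, indexed by the vertices of a graph. Suppose that any two disjoint index sets with no edge between them give independent families. Put
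$$\Delta=\sum_{\{e,e'\}:\,e\sim e'}\mathbb E(J_eJ_{e'}),\qquad\Delta'=\max_e\sum_{e'\sim e}\mathbb EJ_{e'}.$$
Then
$$\Pr\Big(\sum_eJ_e=0\Big)\le\exp\Big(-\sum_e\mathbb EJ_e+\Delta\exp(2\Delta')\Big).\tag{5.1}$$

The proof of Theorem 4.1 suggests the construction. In almost every pair, one regulator should outweigh all the others, and each regulator should be equally likely to do so.

**Theorem 5.2.** *Let $0<\rho<1/2$ and $C\ge2$. There is an $\epsilon_0=\epsilon_0(C,\rho)>0$ and, for each $n$, a distribution $\mu_{n,C,\rho}$ with positive density on $[0,1]^n$ such that the following holds. Suppose that $\epsilon_{in},\epsilon_{out}\le\epsilon_0$, that $h$ is $C$-regular with $k\ge1$ regulators, and that $N\ge(1+\rho)N_k$. Then, as $n\to\infty$,*
$$\Pr\big(\mathcal I_{\epsilon,D}=\mathcal I_{\mathrm w(h)}\big)=1-o(1).$$
*The error term depends only on $n$ and $\rho$, so $C$ may grow with $n$.*

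*Proof.* First, we define the distribution. Put
$$r=\lceil8/\rho\rceil,\qquad L=\lceil16C/\rho\rceil,\qquad\delta=\frac1{4C^3},\qquad\epsilon_0=\delta^{rL+2}.$$
Draw a *type* $\tau\in\{1,\dots,r\}$. For each $i$, draw $e_i\in\{0,\dots,L-1\}$, $z_i\in\{\pm1\}$ and $u_i\in[-\epsilon_0,\epsilon_0]$. All choices are uniform and independent. Set
$$\bar p_i=\tfrac12+z_i\,\delta^{\,re_i+\tau},\qquad p_i=\bar p_i+u_i.$$
Both $\bar p$ and $p$ lie in $Q$. We call $\delta^{re_i+\tau}$ the *amplitude* of coordinate $i$.

Let $\mu_{n,C,\rho}$ be the law of $p$ mixed with the uniform distribution, the latter having weight $4^{-n}$. Extra data preserve the hypothesis of Lemma 2.4(b), so we may assume $N\le2n2^{n/2}$. We may then ignore the uniform component, at a cost of at most $N4^{-n}$ in probability.

Second, we determine which generators occur. Call a pair $p,p'$ *clean* if its types differ and the minimum of the $2k$ numbers $e_i,e_i'$, over the regulators $x_i$, is attained only once. The regulator where it is attained is the *leader*. The minimum is unique with probability
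$$\frac{2k}L\sum_{l=0}^{L-1}\Big(\frac lL\Big)^{2k-1}\ge2k\int_0^{1-1/L}x^{2k-1}\,dx\ge1-\frac{2k}L.$$
So a pair is clean with probability at least $(1-\rho/8)^2\ge1-\rho/4$.

In a clean pair, the two amplitudes of each coordinate are different powers of $\delta$. Hence $|\bar p_i'-\bar p_i|\ge(1-\delta)\delta^{rL}>6\epsilon_0$. The observed difference therefore has the same sign as $\bar p'_i-\bar p_i$ and has absolute value above $2\epsilon_{in}$.

Let $A$ be the larger amplitude of the leader. Every other amplitude of a regulator is at most $\delta A$. Move from $\bar p$ to $\bar p'$ one coordinate at a time. The leader changes $h$ by at least $3A/(4C)$, while the other regulators together change it by at most $2C^2\delta A=A/(2C)$. The terms $u_i,u_i'$ and the output errors alter the difference by at most $(2C^2+2)\epsilon_0$. Now
$$\frac A{4C}\ge4C^5\epsilon_0>(2C^2+4)\epsilon_0.$$
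So the observed outputs differ by more than $2\epsilon_{out}$, in the direction dictated by the leader.

Fix an admissible $\sigma$. Let $J_{ab}$ indicate that the pair $p^a,p^b$ is clean, that $\operatorname{sgn}(\bar p^b-\bar p^a)=\pm\sigma$, and that its leader $x_i$ satisfies $(x_i,\sigma_i)\in\mathrm w(h)$. We have shown that $J_{ab}=1$ produces the generator $\prod_i(x_i-\sigma_i)$.

Third, we estimate the probability that this generator is missing. For two points of different types, the sign of each coordinate difference is decided by the variable $z_i$ of the point with the larger amplitude. Given the amplitudes, the sign vector is therefore uniform on $\{\pm1\}^n$. By symmetry, the leader of a clean pair is uniform among the regulators. Thus
$$(1-\rho/4)\,\frac{j(\sigma)}k\,2^{1-n}\le\mathbb EJ_{ab}\le2^{1-n}.$$

Consider two pairs $ab$ and $ab'$ with $b\ne b'$. Condition on the three types, with that of $a$ different from the other two. The coordinates are now independent. In coordinate $i$, the signs of the two differences are independent and uniform unless $a$ has the largest of the three amplitudes. This exception requires $e_i^a\le\min\{e_i^b,e_i^{b'}\}$, which has probability $(L+1)(2L+1)/(6L^2)\le0.4$. So two prescribed signs occur with probability at most $0.4/2+0.6/4=0.35$, and
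$$\mathbb E(J_{ab}J_{ab'})\le4(0.35)^n.$$

Apply (5.1), joining two pairs when they share an index. Since $2^{3/2}\cdot0.35<0.99$,
$$\Delta\le4N^3(0.35)^n\le32n^3(0.99)^n=o(1),\qquad\Delta'\le4N2^{-n}=o(1).$$
Put $\lambda=N^2/(k2^n)$. For large $n$, the generator belonging to $\sigma$ is missing with probability at most $2\exp\big(-(1-\rho/3)\,j(\sigma)\lambda\big)$.

There are $\binom kj2^{n-k}\le K_k^{\,j}$ colors with $j(\sigma)=j$. Also $\ln K_k\le\lambda/(1+\rho)^2\le(1-\rho)\lambda$. By Lemma 2.4(b), the failure probability is at most
$$N4^{-n}+2\sum_{j\ge1}\exp(-j\rho\lambda/2).\tag{5.2}$$
This tends to zero, because $\lambda\ge\ln K_k\ge\ln n$. ∎

Theorems 4.1(a) and 5.2 together show that $(1+o(1))N_k$ is the minimax sample size for $C$-regular functions with $k$ regulators, for every $1\le k\le\min\{C,n\}$. Here $\mu$ ranges over distributions with atomless marginals, and the success probability must tend to 1.

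We next consider a whole system, whose coordinate functions are all observed at the same points. It is *identified* if each coordinate function is. The most expensive in-degree turns out to be about $n/2$.

**Corollary 5.3.** *Put $N_*=\frac12\sqrt{\ln2}\;n2^{n/2}$. Fix $0<\rho<1/2$, let $C\ge n$, and consider systems with $C$-regular coordinate functions. As $n\to\infty$, the following hold.*

(a) *For every $\mu$ satisfying (T), some affine system in this class is identified with probability $o(1)$ when $N\le(1-\rho)N_*$.*

(b) *Under $\mu_{n,C,\rho/2}$, with noise bounds at most $\epsilon_0(C,\rho/2)$, each system in this class is identified with probability $1-o(1)$ when $N\ge(1+\rho)N_*$.*

*Proof.* We have $N_k^2=2^n\big(k(n-k)\ln2+k\ln k\big)$.

For (a), take $k=\lfloor(1-\rho)n/2\rfloor$. Then $N_k=(1+o(1))\sqrt{1-\rho^2}\,N_*$, so $N\le(1-\rho/2)N_k$ for large $n$. Apply Theorem 4.1(b) with $\rho/2$, and let every coordinate function be $h_s$.

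For (b), note that $\max_kN_k=(1+o(1))N_*$. So for large $n$, Theorem 5.2 applies with $\rho/2$ to every nonconstant coordinate function. In its proof we now have $\lambda\ge N_*^2/(n2^n)=n(\ln2)/4$, which makes (5.2) exponentially small. A constant function always gives the zero ideal and is identified. A union bound over the $n$ coordinate functions finishes the proof. ∎

### 5.1. Examples

The first two examples show how much uniform sampling can lose.

**Example 5.4.** Sample $h=(x_1+\dots+x_n)/n$ uniformly. The color $(1,-1,\dots,-1)$ requires an ordered pair whose difference $d$ satisfies $d_2,\dots,d_n<0$ and $|d_2|+\dots+|d_n|<d_1\le1$. This region has volume $1/n!$, and the density of $d$ is at most 1. So $D$ identifies $h$ with probability at most $N^2/n!$. By Theorem 5.2 with $C=n$, a better distribution needs only $(1+\rho)\sqrt{n2^n\ln n}$ exact samples.

**Example 5.5.** Let $0<\epsilon_{in}\le1/4$. Suppose that the observed points $\tilde p^a$ are independent and identically distributed, with independent coordinates. This includes uniform sampling with independent, identically distributed errors.

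The range of each observed coordinate is covered by at most $1/\epsilon_{in}$ half-open intervals of length $2\epsilon_{in}$. Two observations fall in the same interval with probability at least $\epsilon_{in}$. So the expected number of generators with no factor $x_i^2-1$ is at most $\binom N2(1-\epsilon_{in})^n$.

Each such generator is nonzero at just one point of $\{\pm1\}^n$, and the other generators vanish on all of $\{\pm1\}^n$. To identify a nonconstant function, at least $2^{n-1}$ of these points must be excluded. The probability of success is therefore at most
$$N^2\,2^{-n}(1-\epsilon_{in})^n.$$
Thus any fixed input noise costs an additional exponential factor. For fixed $C$ and noise at most $\epsilon_0(C,\rho)$, the shared type $\tau$ in Theorem 5.2 avoids this loss.

**Example 5.6.** Assumption (T) cannot be dropped. With exact data, take the center of the cube and the $n$ points obtained by increasing one of its coordinates by $1/C$. These points identify every $C$-regular function. Sampling uniformly from this finite set collects all of them in $O(n\ln n)$ draws with probability tending to 1.

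## 6. Conclusions

We determined, including the leading constant, how far the eventual reconstruction theorems of [8] can be improved by choosing the sampling distribution, for regular functions and data without certified ties. A good distribution can remove the factorial cost of high in-degree and the exponential cost of small input noise. Under (T), however, no distribution identifies any nonconstant function with appreciably fewer than $\sqrt{n2^n\ln2}$ samples. Subexponential sample sizes therefore require another resource, such as the ability to hold variables exactly fixed or a prior bound on the in-degree.

The noise tolerance $\epsilon_0$ in our construction is very small, and the optimal sample size at a prescribed larger noise level remains open. It would also be interesting to know whether Theorem 3.3 holds, with the same constant, for colorings of triples and larger tuples.
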